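# On the exponential average cost of coloring-based branch and bound for the maximum clique problem just below the Karp–Sipser threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Züge and Carmo showed that branch and bound algorithms for the maximum clique problem have search trees of sub-exponential average size in $\mathcal G_{n,p}$ for constant $p$, and proposed estimating this average from samples. We show that neither the bound nor the estimate extends to all densities, even where typical instances are easy. Let $p=1-d/n$. For $d<e$, a simple algorithm typically has a search tree of linear size. We prove that for $2.7\le d<e$ the average size is nevertheless exponential, for every branching rule, whenever the bound comes from a coloring, a fractional coloring, or a coloring refined by disjoint inconsistent sets of color classes. In the same range we determine, up to a constant factor, which moments are exponential. With the fractional coloring bound and the best (not necessarily efficient) branching rule, the $s$-th moment of the tree size is polynomial for $s\le c_1\sqrt{e-d}$ and exponential for $s\ge c_2\sqrt{e-d}$.

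*Keywords:* Maximum clique; Branch and bound; Random graphs; Heavy tails

## 1. Introduction

The maximum clique problem asks for a largest set of pairwise adjacent vertices in a graph. The exact algorithms used in practice are mostly branch and bound algorithms with bounds obtained from colorings, and they are often tested on random graphs.

Züge and Carmo [22] explain their good performance in such tests by proving that the search tree has average size $n^{O(\lg n)}$ in $\mathcal G_{n,p}$ for constant $p$. They note that this bound deteriorates as $p\to1$. They also propose, for $p=1/2$, a score based on the sample mean of the logarithm of the tree size, and read it as an estimate of the average size.

We ask how far these results extend in $p$. Their argument counts cliques, and it gives average size $2^{o(n)}$ whenever $n(1-p)\to\infty$. Indeed, the expected number of cliques larger than $\varepsilon n$ is then at most $2^np^{\binom{\varepsilon n}{2}}=o(1)$. This leads to $p=1-d/n$ with $d$ constant, where the complement of the input has average degree about $d$. For $d<e$, the leaf removal procedure of Karp and Sipser [10] typically solves all but a bounded part of the instance. One might therefore expect a good algorithm to be sub-exponential on average up to $d=e$.

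We show that this is false for coloring bounds and their usual refinements. For $2.7\le d<e$ the average tree size is exponential for *every* branching rule (Theorem 1). So is the $s$-th moment as soon as $s\ge c_2\sqrt{e-d}$ (Theorem 2). The square root is the right order: with the fractional coloring bound, some branching rule has a polynomial $s$-th moment for $s\le c_1\sqrt{e-d}$ (Theorem 3). That rule is not claimed to be efficiently computable.

In Section 2, we review earlier work and relate search trees to the core left by leaf removal. In Section 3, we estimate the probability that this core is large. In Section 4, we prove the three theorems. In Section 5, we discuss what they mean for experiments.

### 1.1. Definitions and notation

Throughout, $G$ is the input graph, $H$ is its complement, and $\omega(G)$ is the maximum size of a clique in $G$. We write $\Gamma_G(v)$ for the neighborhood of $v$ and $\lg$ for $\log_2$.

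As in [22], a BB *algorithm* $\mathcal A$ is given by a pivot rule and an integer bound $b(G,K)\ge\omega(G[K])$. It keeps the largest clique $C$ found so far and starts at the node $(\emptyset,V(G))$. At a node $(Q,K)$ with $K=\emptyset$, it replaces $C$ by $Q$ if $Q$ is larger. If $K\ne\emptyset$ and $|Q|+b(G,K)>|C|$, it chooses a pivot $v\in K$. It then visits the left child $(Q\cup\{v\},K\cap\Gamma_G(v))$ and the right child $(Q,K-\{v\})$, in this order. The resulting search tree has $|T_{\mathcal A}(G)|$ nodes.

For a multigraph $M$, possibly with loops, let
$$\alpha^*(M)=\max\Big\{\sum_v x_v: x\in[0,1]^{V(M)},\ x_u+x_v\le1\text{ for every edge }uv\Big\}.$$
The maximum is attained at a vector with entries in $\{0,\frac12,1\}$ [13]. Restricting to entries in $\{0,1\}$ gives the independence number $\alpha(M)$, so $\omega(G[K])=\alpha(H[K])$. We put $\operatorname{gap}(M)=\alpha^*(M)-\alpha(M)$. We write $\operatorname{cyc}(M)$ for the maximum number of vertex-disjoint cycles, counting loops and double edges as cycles.

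A *move* deletes a vertex of degree at most one, called its *leaf*, together with its neighbor if there is one. A loop contributes two to the degree. Two available moves either delete the same vertices or commute. Hence every maximal sequence of moves leaves the same set $S$ of vertices, called the *core*. Given such a sequence, $I$ denotes the set of its leaves and $J$ the set of the other deleted vertices. All neighbors of vertices of $I$ lie in $J$.

The *configuration model* with degrees $(d_v)$ attaches $d_v$ half-edges to each vertex $v$ and pairs them uniformly at random.

## 2. Branch and bound on very dense graphs

For constant $p$, the $n^{\Theta(\lg n)}$ behavior of exhaustive search is studied in [2,14]. For $p=1-d/n$ with $d$ sufficiently large, Chvátal [6] proved an exponential lower bound on almost all graphs, for a proof system that includes coloring bounds.

For $d<e$, the core of $H$ has $o(n)$ vertices [10], and its size is in fact bounded in probability [1]. The case $d=e$ is studied in [3,5]. Typical running times of branch and bound are analyzed by methods of statistical physics in [20]. The experiments in [19] place the transition of the median running time at $d=e$, and rare instances of the linear relaxation are sampled numerically in [18]. For the average, Scott and Sorkin [17] obtain linear expected time when $d\le1$.

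Unusually long runs of backtracking algorithms in easy regions are well documented [8], and can often be avoided by randomizing and restarting the search [9]. The hard instances found here are hard for all pivot rules at once. We know of no earlier exponential lower bound of this kind for any $d<e$.

We call a bound *LP-limited* if, for some constant $A$ and all $G$ and $K$,
$$b(G,K)\ge\alpha^*(H[K])-A\,(1+\operatorname{cyc}(H)).$$
A set of $k$ color classes is *inconsistent* if its union contains no clique of size $k$. The algorithms maxclq [11] and bbmcx [16], ranked first and second in [22], use such sets to improve a coloring bound.

**Lemma 1.** *The following bounds are LP-limited:*

1. *the number of colors in any coloring of $G[K]$, minus the size of any family of disjoint inconsistent sets of its classes;*
2. *the fractional chromatic number of $G[K]$, rounded down.*

*The second bound is at most $\alpha^*(H[K])$.*

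**Proof.** For the first bound, partition $K$ into the unions of the inconsistent sets and the remaining classes. If a part $P$ induces a forest in $H$, then $\alpha^*(H[P])=\alpha(H[P])$, which is at most the contribution of $P$ to the bound. A class of size $j$ has $\alpha^*=\max\{1,j/2\}\le1+\frac32\lfloor j/3\rfloor$. So for any other part, $\alpha^*(H[P])$ exceeds the contribution by at most $1+\frac32\operatorname{cyc}(H[P])\le\frac52\operatorname{cyc}(H[P])$. Summing over the parts gives the claim.

By duality, the fractional chromatic number is the value of the program for $\alpha^*(H[K])$ with a constraint added for each clique of $H[K]$. After deleting a maximal family of disjoint triangles, these constraints are redundant. The deletion lowers $\alpha^*$ by at most $3\operatorname{cyc}(H)$. □

### 2.1. Search trees and the core

We begin with some standard facts.

**Lemma 2.** *The gap is additive over components and vanishes on forests. It changes by at most one when a vertex or an edge is deleted, and is unchanged when an edge is subdivided twice. If $S$ is the core of $M$, then $\operatorname{gap}(M)\le\operatorname{gap}(M[S])\le|S|$.*

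**Proof.** Additivity is clear, and the statement on forests follows from König's theorem. A deletion moves $\alpha$ and $\alpha^*$ in the same direction, each by at most one.

Subdividing $uv$ twice raises both by exactly one. A solution extends by giving the new vertices the values $1-x_u$ and $x_u$. Conversely, if $x_u+x_v=1+\varepsilon>1$ in the subdivided graph, the new vertices carry at most $1-\varepsilon$, and we may lower $x_u$ by $\varepsilon$.

Finally, $\alpha^*(M)\le|I|+\alpha^*(M[S])$ and $\alpha(M)\ge|I|+\alpha(M[S])$. □

The next proposition puts the known easy cases into the present framework. Let leaf be the BB algorithm with bound $\lfloor\alpha^*(H[K])\rfloor$ and the following pivot rule. If the core of $H[K]$ is not empty, choose a vertex on a cycle of the core. Otherwise choose a vertex of degree at most one in $H[K]$. Each node takes polynomial time.

**Proposition 1.** *Let $p=1-d/n$. If $d<e$, then $|T_{\mathsf{leaf}}|/n$ is bounded in probability. If $d<1$, then $\mathbb E|T_{\mathsf{leaf}}|=O(n)$.*

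**Proof.** Branching on a core vertex $v$ deletes no vertex of $I$, so the core of each child lies in $S-\{v\}$. Hence the cycle rank of the core drops. At a node with empty core the bound is exact. After the left descent from it we have $|C|\ge|Q|+\alpha^*(H[K])$, so no right child below it is expanded. Thus $|T_{\mathsf{leaf}}|\le(2n+2)2^{\mu}$, where $\mu$ is the cycle rank of the core of $H$. The first claim follows from [1].

Next, $2^\mu$ is at most the number of edge sets of $H$ in which all degrees are even. With independent uniform signs $\epsilon_i$, the mean of this number is
$$\mathbb E\prod_{i<j}\Big(1+\frac dn\epsilon_i\epsilon_j\Big)\le\mathbb E\exp\Big(\frac d{2n}\Big(\sum_i\epsilon_i\Big)^2\Big)\le(1-d)^{-1/2}.\qquad□$$

The following argument is the one used for vertex cover parameterized above its linear relaxation; see [12].

**Lemma 3.** *If $b(G,K)\le\alpha^*(H[K])$ for all $G$ and $K$, then some pivot rule gives $|T_{\mathcal A}(G)|\le3n\,4^{\operatorname{gap}(H)}$ for every $G$ on $n\ge1$ vertices.*

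**Proof.** Let the first descent follow a maximum clique, so that $|C|=\omega(G)$ afterwards. The quantity $|Q|+\alpha^*(H[K])-\omega(G)$ is a multiple of $\frac12$, starts at $\operatorname{gap}(H)$, and never increases down the tree. It is positive at every node expanded after the first descent, and there $\alpha^*(H[K])>\alpha(H[K])$. It suffices to find a pivot that lowers it in both children.

Choose a half-integral optimum $x$ for $H[K]$ with $Z=\{v:x_v=\frac12\}$ minimal, and take $v\in Z$. If one child does not lower the quantity, there is a half-integral optimum $x'$ with $x'_v\in\{0,1\}$. The vector equal to $x$ on $Z$ and to $(x+x')/2$ elsewhere is feasible, so $\sum_{u\notin Z}x'_u\le\sum_{u\notin Z}x_u$. Therefore the feasible vector equal to $x'$ on $Z$ and to $x$ elsewhere is optimal. This contradicts the minimality of $Z$. □

For the lower bound, fix
$$y=7/5,\qquad w_k=\min\{y,\ 1+y^{2-k}\}\quad(k\ge2).$$

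**Lemma 4.** *Let $\mathcal A$ have an LP-limited bound. Let $M$ be a multigraph with underlying simple graph $H$ and core $S$, and let $d_v$ be the degree of $v$ in $M[S]$. Then*
$$|T_{\mathcal A}(G)|\ge y^{-2\alpha(M[S])-2(A+1)(1+\operatorname{cyc}(M))}\prod_{v\in S}w_{d_v}.$$

**Proof.** Let $w(v)$ be $y^2$ on $I$, $1$ on $J$ and $w_{d_v}$ on $S$. Give the node $(Q,K)$ the weight $W=y^{2|Q|}\prod_{v\in K}w(v)$.

The weights of the two children add up to at least $W$. If the pivot is in $I$, the left child has weight $W$. If it is in $J$, the right child does. If it is $v\in S$, the children have total weight at least $W(1+y^{2-d_v})/w_{d_v}\ge W$.

The vector equal to $1$, $0$ and $\frac12$ on $I$, $J$ and $S$ is feasible. So a childless node has
$$W\le y^{2(|Q|+\alpha^*(H[K]))}\le y^{2\omega(G)+2A(1+\operatorname{cyc}(M))}.$$
The root has weight $y^{2|I|}\prod_{v\in S}w_{d_v}$. Also $\omega(G)\le|I|+\alpha(M[S])+\operatorname{cyc}(M)$, where the last term accounts for loops. Dividing gives the result. □

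The proof uses only that $|C|\le\omega(G)$. It therefore also covers randomized pivot rules and algorithms that are given a maximum clique in advance.

## 3. The probability of a large core

From now on $d\in[2.7,e)$ is fixed and
$$\delta=e-d,\qquad p=1-d/n,\qquad q=-\ln p=d/n+O(n^{-2}).$$
We assume that $n$ is large in terms of all fixed parameters. Constants in $O(\cdot)$ and $\Theta(\cdot)$ do not depend on $d$. We write $X\approx Y$ if $X/Y$ and $Y/X$ are both at most $n^{O(1)}$.

Let $M_N$ be the multigraph on $N$ vertices with a Poisson number of edges, of mean $qN^2/2$, whose ends are independent and uniform. Edge and loop multiplicities are independent, and two vertices are non-adjacent with probability $p$. So we may take $H$ to be the simple graph underlying $M_n$. Given its degrees, $M_N$ is a configuration model. From here on, $S$ denotes the core of $M_n$.

**Lemma 5.** *Let $B$ be a constant. Let $\varphi(z)=\sum_k\varphi_kz^k/k!$, where $0\le\varphi_k\le B^k$ and $\varphi_2,\varphi_3\ge1/B$. Uniformly in $\varphi$ and $1\le N\le Bn$, with $a=qN$,*
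$$\mathbb E\prod_{v\in V(M_N)}\varphi_{\deg v}\approx\exp\Big(\frac1q\Big(-\frac{a^2}2+\max_{z\ge0}\Big(a\ln\varphi(z)-\frac{z^2}2\Big)\Big)\Big),$$
*and the maximum is attained at a bounded $z$.*

**Proof.** Let $\xi$ be normal with mean $0$ and variance $q$. A degree sequence with sum $2m$ has probability
$$e^{-qN^2/2}\frac{(q/2)^m(2m)!}{m!\prod d_v!}=e^{-qN^2/2}\frac{\mathbb E\xi^{2m}}{\prod d_v!}.$$
So the expectation equals $e^{-qN^2/2}\,\mathbb E\varphi(\xi)^N$.

We have $|\varphi(z)|\le\varphi(|z|)\le e^{B|z|}$ and $\varphi(1)\ge1/(2B)$. Hence a maximizer $z^*$ is bounded, the Gaussian integral outside a bounded interval is negligible, and the upper estimate follows.

For $z\ge0$, the even part of $\varphi(z)^N$ is at least
$$\varphi(z)^{N-1}\,\frac{\varphi(z)-|\varphi(-z)|}2\ge\frac{\varphi(z)^{N-1}}B\min\Big\{\frac{z^2}2,\frac{z^3}6\Big\}.$$
Integrating over $[z^*+q,z^*+2q]$ gives the lower estimate. □

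We compare leaf removal with a variant in which a large remainder is typical. Let each vertex be *free* with probability $\pi$ and *locked* otherwise, independently. Only free vertices may serve as leaves of moves. The set that remains is again independent of the order of the moves.

Let $U(N,\pi)$ be the probability that $M_N$ admits no move, and let $Y(N,\pi)$ be the probability that all of $M_N$ is deleted.

**Lemma 6.** *Exactly $N$ vertices of $M_{n'+N}$ remain with probability*
$$\binom{n'+N}{N}\,U(N,\pi)\,Y(n',\pi e^{-qN}).\tag{1}$$
*Moreover, given $S$, the multigraph $M_n[S]$ is distributed as $M_{|S|}$ conditioned on having minimum degree at least two.*

**Proof.** A given set $X$ remains if and only if two events occur. First, the multigraph induced by $X$ admits no move. Second, the multigraph outside $X$ is entirely deleted when the neighbors of $X$ are locked as well. The first event depends only on edges and locks inside $X$, and the second only on the others. In the second, vertices are independently free with probability $\pi e^{-q|X|}$. The last statement is the case $\pi=1$. □

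Put $F_\pi(z)=e^z-\pi(1+z)$ and
$$L(u,a,\pi)=(u+a)\ln(u+a)-u\ln u-a\ln a-\frac{a^2}2+\max_{z\ge0}\Big(a\ln F_\pi(z)-\frac{z^2}2\Big).$$
By Lemma 5 and Stirling's formula,
$$\binom{n'+N}NU(N,\pi)\approx e^{L(qn',\,qN,\,\pi)/q}.\tag{2}$$
The maximizer $z$ is determined by $a=zF_\pi(z)/F_\pi'(z)$, that is,
$$a=z(1-\gamma),\qquad\gamma=\frac{\pi z}{e^z-\pi}.\tag{3}$$
It is unique and depends smoothly on $a$ and $\pi$, because $z(1-\gamma)$ increases from $0$ to $\infty$ with derivative $(1-\gamma)^2+\gamma z$.

For $u\ge0$ and $0<a\le\sigma$, define
$$\Phi_{u,\sigma}(a)=L(u,a,e^{a-\sigma}).$$
Along this curve the last factor of (1) stays fixed. By (3) we have $a/F_\pi(z)=\gamma/\pi=(\gamma+z)e^{-z}$. Differentiating therefore gives
$$\Phi_{u,\sigma}'(a)=\ln\frac{u+a}a-a+\ln F_\pi(z)-\frac{a\pi(1+z)}{F_\pi(z)}=\ln(u+a)-\ln(\gamma+z)-\gamma.\tag{4}$$

**Lemma 7.**

(a) *Let $1\le N'\le N\le n$, $\sigma=qN$ and $\Phi=\Phi_{qn-\sigma,\sigma}$. Then*
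$$\mathbb P(|S|=N)\le n^{O(1)}e^{(\Phi(\sigma)-\Phi(qN'))/q}.$$

(b) *Fix $\sigma\in(0,d)$, let $\Phi=\Phi_{d-\sigma,\sigma}$, and suppose that $\Phi'(a^*)=0$ for some $a^*\in(0,\sigma)$. Then there are integers $N=N(n)$ with $qN\to\sigma$ and*
$$\mathbb P(|S|=N)\ge e^{(\Phi(\sigma)-\Phi(a^*))/q-o(n)}.$$

**Proof.** (a) Apply (1) with $n'=n-N$, with $N'$ in place of $N$, and with $\pi=e^{qN'-\sigma}$. Since (1) is at most one, (2) gives $Y(n-N,e^{-\sigma})\le n^{O(1)}e^{-\Phi(qN')/q}$. Now apply (1) with $N$ and $\pi=1$.

(b) Put $D=d-\sigma+a^*<e$ and $\pi^*=e^{a^*-\sigma}<1$. Run the process with locks on $\tilde n=\lfloor D/q\rfloor$ vertices with parameter $\pi^*$. Let $\tilde N$ be the most likely number of remaining vertices. Its probability is at least $1/(\tilde n+1)$, so
$$Y(\tilde n-\tilde N,\pi^*e^{-q\tilde N})\ge n^{-O(1)}e^{-L(q(\tilde n-\tilde N),\,q\tilde N,\,\pi^*)/q}.\tag{5}$$

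We claim that $q\tilde N\to a^*$. Let $a$ be a limit point. Locked isolated vertices always remain, and there are linearly many of them except with exponentially small probability. Hence $a>0$.

As in (a), each other number of remaining vertices gives an upper bound on the left side of (5). Comparing these bounds with (5) and passing to the limit shows that $a$ is a local maximum of
$$a'\mapsto L(D-a,\,a',\,\pi^*e^{a'-a}).$$
It is an interior maximum because $\pi^*<1$. By (4), the solution of (3) for $(a,\pi^*)$ satisfies $\gamma+z=De^{-\gamma}$. Together with $\gamma=\pi^*(\gamma+z)e^{-z}$, this gives
$$\ln\gamma+De^{-\gamma}=\ln(\pi^*D).$$
The left side is strictly increasing in $\gamma$, since $D\gamma e^{-\gamma}\le D/e<1$. So these equations determine $\gamma$, then $z$, and then $a$. By hypothesis $a^*$ satisfies the same equations, which proves the claim.

Take $N=n-\tilde n+\tilde N$. Both $e^{-qN}$ and $\pi^*e^{-q\tilde N}$ tend to $e^{-\sigma}\in(0,1)$. Replacing one by the other changes the probability of each pattern of locks by a factor $e^{o(n)}$. Hence (5) gives $Y(n-N,e^{-qN})\ge e^{-\Phi(a^*)/q-o(n)}$. Now apply (1) with $\pi=1$. □

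To use this lemma, write $a=\sigma-\beta$, so that $\gamma=z/(e^{z+\beta}-1)$. Put
$$\gamma_0(z)=\frac z{e^z-1},\qquad\Delta(z)=\ln(\gamma_0+z)+\gamma_0-1.$$
With $t=z/2$ we have $\Delta=\ln(t/\sinh t)+t\coth t-1$, whose derivative in $t$ is $1/t-t/\sinh^2t>0$. So $\Delta$ is increasing, and $\Delta\sim z^2/24$ as $z\to0$. Equation (4) becomes
$$\Phi'(\sigma-\beta)=\ln\frac{u+\sigma-\beta}e-\Delta(z)+(\gamma_0-\gamma)+\ln\frac{\gamma_0+z}{\gamma+z},\tag{6}$$
where
$$\gamma_0-\gamma=\int_z^{z+\beta}\frac{z\,dt}{4\sinh^2(t/2)}\le\frac\beta z.\tag{7}$$

**Corollary 1.** *There are absolute constants $c,\sigma_0>0$ with the following properties.*

(a) *For $1\le N\le n$ and $\sigma=qN$, we have $\mathbb P(|S|=N)\le n^{O(1)}\exp(-c\,\sigma^{3/2}(\delta+\sigma)n)$.*

(b) *If $\delta\le\sigma\le\sigma_0$, then a point $a^*$ as in Lemma 7(b) exists with $\Phi(a^*)-\Phi(\sigma)=O(\sigma^{5/2})$.*

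**Proof.** In both parts $\sigma\le3$ and $u+\sigma=d+O(1/n)$. Let $0\le\beta\le\sigma/3$. By (3) and (7),
$$\sigma-2\beta\le z(1-\gamma_0)\le\sigma.$$
The function $z(1-\gamma_0)$ is increasing, unbounded, and asymptotic to $z^2/2$ at zero. Hence $z=\Theta(\sqrt\sigma)$. It follows that $\gamma=\Theta(1)$ and, by (7), that $\gamma_0-\gamma=\Theta(\beta/\sqrt\sigma)$. So (6) reads
$$\Phi'(\sigma-\beta)=\Theta(\beta/\sqrt\sigma)-\Theta(\delta+\sigma).$$

For $\beta$ up to a small constant times $\sigma^{3/2}$, this is $-\Theta(\delta+\sigma)$. Taking the largest such $\beta$ that is a multiple of $q$, and applying Lemma 7(a), proves (a).

If $\delta\le\sigma\le\sigma_0$, the derivative is negative at $\beta=0$ and positive when $\beta$ is a large constant times $\sigma^{3/2}$. In between it is $O(\sigma)$. This proves (b). □

## 4. An average case analysis

### 4.1. Lower bounds

By Lemma 4, we need the core to have a small independence number with sufficient probability. We use the interpolation method [4,7], which is developed for prescribed degrees in [15], and apply it to an exponential moment.

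**Lemma 8.** *Fix $1<\lambda\le2$ and $0<x<1$, and put $\kappa=\lambda-1$. If $M$ is a configuration model with $m$ edges and positive degrees $(d_v)$, then*
$$\ln\mathbb E\lambda^{-\alpha(M)}\ge\sum_v\ln\Big(1-\frac\kappa\lambda(1-x)^{d_v}\Big)-m\ln(1+\kappa x^2)-O(m^{2/3}).$$

**Proof.** We may assume that $m$ is large. Order the half-edges at random and pair the first $2i$ consecutively. Let each of the next $j$ half-edges *ban* its vertex, independently with probability $x$. Let $\alpha_{i,j}$ be the maximum size of an independent set with no banned vertex, and put $g(i,j)=\ln\mathbb E\lambda^{-\alpha_{i,j}}$. The left side of the lemma is $g(m,0)$, and the sum on the right is $g(0,2m)$.

Suppose that $P=2m-2i-j\ge2$ half-edges are unused. Call a vertex *essential* if it lies in every optimal set, and let $\theta$ be the fraction of unused half-edges at essential vertices. A new ban lowers the optimum, by one, exactly when its vertex is essential. A new edge does so exactly when both its ends are essential. Write $\langle\cdot\rangle$ for the mean under the law reweighted by $\lambda^{-\alpha_{i,j}}$. Then
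$$e^{g(i,j+1)-g(i,j)}=1+\kappa x\langle\theta\rangle,$$
$$e^{g(i+1,j)-g(i,j)}=1+\kappa\Big\langle\frac{\theta(\theta P-1)}{P-1}\Big\rangle\ge\max\Big\{1,\ 1+\kappa\langle\theta\rangle^2-\frac\kappa P\Big\}.$$
Since $(1+\kappa x\langle\theta\rangle)^2\le(1+\kappa x^2)(1+\kappa\langle\theta\rangle^2)$, we obtain
$$g(i,j+1)\le\frac{g(i,j)+g(i+1,j)}2+\frac12\ln(1+\kappa x^2)+\frac\kappa{2P}.\tag{8}$$

Let $\ell=\lceil m^{2/3}\rceil$ and start a random walk at $(0,2m-2\ell)$. Each step lowers $j$ by one, and raises $i$ by one with probability $\frac12$. The number of unused half-edges performs a simple random walk starting at $2\ell$. Stop when $j=0$ or when this number reaches $\ell$. The latter has probability at most $e^{-\ell^2/(4m)}$.

If the walk stops with $j=0$, then $g\le g(m,0)$ there. In any case $g\le0\le g(m,0)+2m\ln\lambda$. Applying (8) along the at most $2m$ steps gives
$$g(0,2m-2\ell)\le g(m,0)+m\ln(1+\kappa x^2)+O(m/\ell).$$
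Finally, $g(0,2m)\le g(0,2m-2\ell)+2\ell\ln\lambda$. □

Given $0<s\le1$ and $0<x<1$, put $\lambda=y^{2s}$, $\kappa=\lambda-1$ and
$$\Lambda_k=w_k^s\,\frac{1-(\kappa/\lambda)(1-x)^k}{(1+\kappa x^2)^{k/2}},\qquad\varphi(z)=\sum_{k=2}^7\Lambda_k\frac{z^k}{k!}.$$
The next lemma weighs the hardness of a core against its rarity.

**Lemma 9.** *Let $z_0>0$ and $\sigma=z_0(1-\gamma_0(z_0))<d$, and let $\Phi$ and $a^*$ be as in Lemma 7(b). Suppose that*
$$\eta:=\sigma\ln\frac{\varphi(z_0)}{F_1(z_0)}-\big(\Phi(a^*)-\Phi(\sigma)\big)>0.$$
*Then every* BB *algorithm $\mathcal A$ with an LP-limited bound has $\mathbb E|T_{\mathcal A}|^s\ge e^{\eta n/d-o(n)}$.*

**Proof.** Let $X=\lambda^{-\alpha(M_n[S])}\prod_{v\in S}w_{d_v}^s$, and take $N$ from Lemma 7(b). Condition on $S$, with $|S|=N$, and on the degrees in the core. By Lemmas 6 and 8, if all these degrees are at most $7$, the conditional mean of $X$ is at least $e^{-o(n)}\prod_v\Lambda_{d_v}$.

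Average over the degrees by applying Lemma 5 to $\varphi$ and to $F_1$. Since $z_0$ maximizes $\sigma\ln F_1(z)-z^2/2$,
$$\mathbb E\big[X\ \big|\ |S|=N\big]\ge\exp\Big(\frac\sigma q\ln\frac{\varphi(z_0)}{F_1(z_0)}-o(n)\Big).$$
Thus $\mathbb EX\ge e^{\eta/q-o(n)}$.

It remains to control the cycle term in Lemma 4. Fix $\ell$. The expected number of cycles of length at most $\ell$ is bounded by a constant $\mu$, and the expected number of families of $j$ disjoint such cycles is at most $\mu^j/j!$. There are at most $n/\ell$ disjoint longer cycles. So for every $\varepsilon>0$, the probability that $\operatorname{cyc}(M_n)>\varepsilon n$ decays faster than any exponential. As $X\le y^n$, this event contributes $o(1)$ to $\mathbb EX$. Lemma 4 now gives
$$\mathbb E|T_{\mathcal A}|^s\ge y^{-2(A+1)(1+\varepsilon n)}(\mathbb EX-o(1)),$$
and $\varepsilon$ is arbitrary. □

**Theorem 1.** *Let $2.7\le d<e$ and $p=1-d/n$. Let $\mathcal A$ be a* BB *algorithm with an LP-limited bound and any pivot rule. Then, in $\mathcal G_{n,p}$ and for all sufficiently large $n$,*
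$$\mathbb E|T_{\mathcal A}|\ge e^{n/50000}.$$

**Proof.** Take $s=1$, $x=0.37$ and $z_0=0.7$. Then $\lambda=1.96$, $1+\kappa x^2=1.131424$, $F_1(z_0)=0.31375\ldots$ and $\sigma=0.21664\ldots$. Direct evaluation gives the following.

| $k$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| $\Lambda_k\ge$ | 0.99683 | 1.02082 | 1.009 | 0.953 | 0.84 | 0.75 |

Also $\sum_{k\ge8}z_0^k/k!<2\cdot10^{-6}$. Hence $\varphi(z_0)-F_1(z_0)>4\cdot10^{-4}$, and
$$\sigma\ln\frac{\varphi(z_0)}{F_1(z_0)}>2.7\cdot10^{-4}.$$

Next we estimate (6) for $0\le\beta\le0.015$. Here $z\ge\sigma-\beta\ge0.2$, and $z\le0.7$ because $z(1-\gamma_0)\le\sigma$. So $\Delta(z)\le0.0202$ and $\gamma_0+z\le1.391$. The function $z/(4\sinh^2((z+0.015)/2))$ decreases on $[0.2,0.7]$ and exceeds $1.31$ at $0.7$. By (7), the last two terms of (6) therefore add up to at least
$$1.31\,\beta\,(1+1/1.391)\ge2.25\beta.$$
Also $\ln((d-\beta)/e)\ge-0.0068-0.38\beta$. Consequently,
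$$\Phi'(\sigma-\beta)\ge-0.027+1.87\beta.$$
The right side is positive at $\beta=0.015$, while $\Phi'(\sigma)=\ln(d/e)-\Delta(z_0)<0$. So $\Phi'$ has a zero $a^*\in(\sigma-0.015,\sigma)$, and
$$\Phi(a^*)-\Phi(\sigma)\le\frac{0.027^2}{2\cdot1.87}<2\cdot10^{-4}.$$
Lemma 9 applies with $\eta>7\cdot10^{-5}$, and $\eta/d>1/50000$. □

**Theorem 2.** *There is an absolute constant $c_2$ with the following property. Let $2.7\le d<e$, $p=1-d/n$ and $s\ge c_2\sqrt{e-d}$. Then there is $\varepsilon>0$ such that every* BB *algorithm $\mathcal A$ with an LP-limited bound has $\mathbb E|T_{\mathcal A}|^s\ge e^{\varepsilon n}$ in $\mathcal G_{n,p}$ for all sufficiently large $n$.*

**Proof.** By Theorem 1 we may assume that $s\le1$. Put $t=y^s$ and $x=1/(1+t)$. Then $1+\kappa x^2=2t/(1+t)$, and substitution gives
$$\Lambda_2=1,\qquad\Lambda_3^2=1+\frac{(t-1)^2}{8t(1+t)},\qquad\Lambda_k=1+O(s)\quad(4\le k\le7).$$
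So, for $z_0\le1$ and an absolute constant $c'>0$,
$$\varphi(z_0)-F_1(z_0)\ge c's^2z_0^3-O(sz_0^4+z_0^8).$$

Take $z_0=\zeta s$, where $\zeta$ is a small absolute constant. Both $\sigma$ and $F_1(z_0)$ are $\Theta(z_0^2)$, so the first term of $\eta$ is at least a constant times $\zeta^3s^5$. If $c_2$ is large enough in terms of $\zeta$, then $\delta\le\sigma$. Corollary 1(b) then bounds the second term by $O(\zeta^5s^5)$. Thus $\eta>0$ for small $\zeta$, and Lemma 9 applies. □

### 4.2. A matching upper bound

A small core consists mainly of vertices of degree three joined by long paths. By Lemma 2, only the parities of these paths affect the gap. We first treat an idealized version.

For even $h$, group $h$ half-edges into vertices of degree three, with at most one vertex of smaller degree. Pair them at random, and subdivide each edge once with probability $\frac12$, independently. Call the result $M^*_h$.

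**Lemma 10.** *We have $\mathbb E\operatorname{gap}(M^*_h)=o(h)$. Consequently, for each $\rho>0$ there is a constant $B_\rho$ such that $\mathbb Ee^{\rho\operatorname{gap}(M^*_h)}\le B_\rho\, e^{O(\rho^2h)}$ for all even $h$.*

**Proof.** We use the message passing description of leaf removal, which goes back to [10]. In any multigraph, let each vertex send a message along each of its edges. All messages are initially *undecided*, and they are updated one at a time. A message becomes $1$ if all messages reaching its sender along other edges are $0$. It becomes $0$ if one of them is $1$.

Fix a maximal sequence of moves, and call the edge joining the two vertices of a move a *removal edge*. The following three statements are preserved together by every update.

- A vertex of $I$ does not send $0$ along its removal edge.
- A vertex of $J$ does not send $1$ except along its removal edge.
- All messages sent by core vertices are undecided.

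Indeed, the second statement preserves the first, and the first preserves the second. A core vertex receives no $1$ and at least two undecided messages, which preserves the third.

Now fix $\zeta>0$ and delete each original vertex of $M^*_h$ independently with probability $\zeta$. This changes the gap by $O(\zeta h)$ on average. Regard a deleted vertex as sending $0$. For fixed $j$, the neighborhood of depth $j$ of a given vertex, before subdivision, is a cubic tree with probability $1-o(1)$. Update the messages in this tree from the boundary inwards.

A subdividing vertex exchanges $0$ and $1$. So if a message leaves an original vertex undecided with probability $u$, it reaches the next original vertex as $0$, $1$ or undecided with probabilities $\frac{1-u}2$, $\frac{1-u}2$ and $u$. The next message is then undecided with probability
$$(1-\zeta)\Big[\Big(\frac{1+u}2\Big)^2-\Big(\frac{1-u}2\Big)^2\Big]=(1-\zeta)u.$$
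Hence the given vertex is in the core with probability at most $(1-\zeta)^j+o(1)$. A subdividing vertex is in the core only if its neighbors are. As $j$ is arbitrary, the core has expected size $o(h)$. As $\zeta$ is arbitrary, Lemma 2 gives the first claim.

Switching two edges or changing one subdivision alters the gap by $O(1)$. So the martingale that exposes the $h/2$ edges with their subdivisions has bounded differences (see [21]). Therefore
$$\ln\mathbb Ee^{\rho\operatorname{gap}}\le\rho\,\mathbb E\operatorname{gap}+O(\rho^2h),$$
and $\mathbb E\operatorname{gap}\le\rho h$ for large $h$. □

**Lemma 11.** *There is an absolute constant $\rho_0>0$ such that, for fixed $0<\rho\le\rho_0$, all $1\le N\le n$ and $\sigma=qN$,*
$$\mathbb E\big[e^{\rho\operatorname{gap}(M_n)}\ \big|\ |S|=N\big]\le n^{O(1)}\exp\big(O(\rho^2\sigma^{3/2}+\rho\sigma^2)\,n\big),$$
*with absolute implied constants.*

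**Proof.** Condition on $S$ and on the degrees in $M=M_n[S]$, which is then a configuration model. Call the half-edges at vertices of degree at least three *branching*. Let $h$ be their number, and let $h'$ be the number at vertices of degree at least four. The multigraph $M$ consists of cycle components and of *threads*, which join two branching half-edges through vertices of degree two. Let $r_1$ be the number of threads with no inner vertex, and let $r_2$ be the number of cycle components.

We first couple $M$ with $M^*_h$. Expose the threads one at a time, each starting from an unused branching half-edge. Suppose that $i$ other branching half-edges and $r$ vertices of degree two are unused. The far end of the thread is uniform among the $i$ half-edges and independent of the number $\ell$ of inner vertices. Except for the last thread we have $i\ge3$, and so
$$\frac{\mathbb P(\ell=j+1)}{\mathbb P(\ell=j)}=\frac{2(r-j)}{2(r-j)+i-2}\le1\qquad(0\le j\le r).$$
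It follows that
$$0\le\mathbb P(\ell\text{ even})-\mathbb P(\ell\text{ odd})\le\mathbb P(\ell=0).$$
We can therefore give the thread a fair label, "even" or "odd", which equals the parity of $\ell$ unless $\ell=0$. Give the last thread a fresh fair label.

The labels are independent of each other and of the uniform pairing of branching half-edges. Replace each thread by an edge, subdivided once if its label is odd. Discard the cycle components, and regroup the $h'$ half-edges into triples, with at most one smaller group, in a way fixed beforehand. The result is a copy of $M^*_h$, and Lemma 2 gives
$$\operatorname{gap}(M)\le\operatorname{gap}(M^*_h)+O(r_1+h'+1)+r_2.$$

There are at least $2N$ half-edges in all, so $\mathbb E\binom{r_1}j\le(h^2/N)^j/j!$. Hence $\mathbb Ee^{tr_1}\le\exp((e^t-1)h^2/N)$ for $t\ge0$. Given the threads, $r_2$ is a sum of at most $N$ independent indicators with means $1,\frac13,\frac15,\dots$, so $\mathbb E2^{r_2}\le N+1$. For small $\rho_0$, Hölder's inequality and Lemma 10 give
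$$\mathbb E[e^{\rho\operatorname{gap}(M)}\mid\text{degrees}]\le n^{O(1)}\exp\big(O(\rho^2h+\rho h^2/N+\rho h')\big).\tag{9}$$
Deleting the vertices of degree at least three shows that $\operatorname{gap}(M)\le h+r_2$. So the left side of (9) is also at most $(N+1)e^{h/2}$.

We now average over the degrees. For $0\le t\le1$,
$$\mathbb E[e^{th}\mid S]\le n^{O(1)}e^{O(t\sqrt\sigma N)},\qquad\mathbb E[e^{th'}\mid S]\le n^{O(1)}e^{O(t\sigma N)}.\tag{10}$$
To see this, apply Lemma 5 to the series obtained from $F_1$ by multiplying its $k$-th term by $e^{tk}$ for $k\ge3$, or for $k\ge4$. For bounded $z$, this series $\varphi$ equals $F_1(z)(1+O(tz))$ in the first case and $F_1(z)(1+O(tz^2))$ in the second. The maximizer is bounded and satisfies $z^2=\sigma z\varphi'(z)/\varphi(z)=O(\sigma)$. Dividing by the estimate for $F_1$ gives (10).

Let $h_0$ be a sufficiently large absolute constant times $\sqrt\sigma N$. Degree sequences with $h>h_0$ contribute at most
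$$(N+1)e^{-h_0/2}\,\mathbb E[e^h\mid S]\le n^{O(1)}.$$
By (9) and (10), the others contribute at most $n^{O(1)}\exp(O(\rho^2\sqrt\sigma+\rho\sigma)N)$. Since $N=O(\sigma n)$ and $\operatorname{gap}(M_n)\le\operatorname{gap}(M)$, the lemma follows. □

**Theorem 3.** *There is an absolute constant $c_1>0$ with the following property. Let $b$ be the fractional coloring bound, or any bound with $b(G,K)\le\alpha^*(H[K])$. Then there is a pivot rule such that, for $2.7\le d<e$, $p=1-d/n$ and $0<s\le c_1\sqrt{e-d}$, the resulting algorithm $\mathcal A$ has $\mathbb E|T_{\mathcal A}|^s\le n^{O(1)}$ in $\mathcal G_{n,p}$.*

**Proof.** Use the rule of Lemma 3 and put $\rho=s\ln4$. The loops of $M_n$ are independent of $H$. With probability $e^{-qn/2}\ge\frac15$ there are none, and then $\operatorname{gap}(H)=\operatorname{gap}(M_n)$. Hence
$$\mathbb E|T_{\mathcal A}|^s\le5(3n)^s\,\mathbb Ee^{\rho\operatorname{gap}(M_n)}.$$
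By Corollary 1(a) and Lemma 11, the last expectation is at most
$$n^{O(1)}\max_{\sigma\ge0}\exp\Big(n\sigma^{3/2}\big(O(\rho^2+\rho\sqrt\sigma)-c\delta-c\sigma\big)\Big).$$
We have $O(\rho\sqrt\sigma)-c\sigma\le O(\rho^2)$. So the exponent is never positive when $\rho^2$ is at most a small constant times $\delta$. □

## 5. Conclusion

The sub-exponential average of [22] persists while $n(1-p)\to\infty$. For LP-limited bounds it fails at $p=1-d/n$ with $2.7\le d<e$, and no pivot rule restores it. For the fractional coloring bound with the best pivot rule, Theorems 2 and 3 show that the moments change from polynomial to exponential at order $s=\Theta(\sqrt{e-d})$.

This also limits the use of the score $R_{\mathcal A}(G)=\lg|T_{\mathcal A}(G)|/(\lg n)^2$ of [22] at other densities. At $p=1-2.7/n$, Proposition 1 shows that the mean of $R_{\mathsf{leaf}}$ over any fixed number of sampled graphs tends to zero in probability. By Theorem 1, the average tree size of the same algorithm is exponential. At this density the score describes the typical tree and cannot be read as an estimate of the average. Our results do not concern its use at $p=1/2$, and the constant in Theorem 1 is far too small to matter at the sizes used in experiments.

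We have not determined the exact value of $d$ at which the best possible average becomes exponential. Proposition 1 and Theorem 1 place it between $1$ and $2.7$. Our lower bounds also do not cover semidefinite bounds, or algorithms that store solved subproblems or split them into components. It would be interesting to know whether any of these achieves a sub-exponential average for all $d<e$.
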